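# The Minimal Budget for Nonadaptive Simulation-Based Search in High Dimension

Claude

*Autonomous unpublished manuscript*

We study search plans that fix in advance a list of points in $\mathbb R^d$ and a number of independent replications for each, and then report the point with the largest sample mean, possibly after preassigned penalties. For a class of objectives with a nondegenerate interior maximum and sub-Gaussian noise, we find the least budget that guarantees a worst-case mean optimality gap $\ell$. The answer is exact, including its constant, when first $\ell\to0$ and then $d\to\infty$. It is attained by simple random search with $d^2\sigma^2/(8\ell^2)$ replications per point, where $\sigma^2$ is the noise variance at the maximizer. In this limit, no placement of the points and no unequal allocation of replications saves a fixed fraction of the budget. The proof rests on a lower bound for selection bias in the Gaussian quadratic model that holds for every placement.

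Key Words and Phrases: Optimization, simulation, random search, selection bias, entropy power inequality

## 1. INTRODUCTION

Suppose that $\alpha(\theta)=EX(\theta)$ is to be maximized over $\Lambda\subseteq\mathbb R^d$ and can be evaluated only by simulation. Simple random search draws $m$ independent points, simulates $n$ times at each, and keeps the best sample mean. Chia and Glynn [2013] showed that the best balance has $m$ of order $n^{d/4}$, which gives an error of order $c^{-2/(d+4)}$ for a budget $c=mn$. They proposed this as a benchmark for other algorithms.

This raises the question of whether the benchmark can be beaten by better planning alone. Independent points leave holes and form clusters, so one might prefer a lattice, a stratified sample, or the low-dispersion sets of Yakowitz et al. [2000]. One might also replicate some points more than others.

Planning can help in two ways. It can put a point closer to the maximizer. It can also separate the best point from its competitors, so that fewer replications are needed to recognize it. We show that both advantages disappear in high dimension.

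Let $\ell$ be the required mean optimality gap and $\sigma^2$ the noise variance at the maximizer. Let $v(\ell)$ be the volume of the ellipsoid of $\ell$-optimal points, divided by the volume of the region known to contain the maximizer. With $\gamma$ denoting Euler's constant, put

$$m^*=\frac{e^{1-\gamma}}{v(\ell)},\qquad n^*=\frac{d^2\sigma^2}{8\ell^2}.\tag{1}$$

Our results concern nonadaptive plans that use independent replications and report the point with the largest penalized sample mean. In each result, $\ell\to0$ first and $d\to\infty$ afterwards.

(a) The least budget that guarantees mean gap $\ell$ over the problem class of Section 2 is asymptotic to $m^*n^*$, and simple random search attains it; see Theorems 3.1 and 3.5. The analyses of Chia and Glynn [2013] and Yakowitz et al. [2000] give rates for particular point sets. Here the comparison is with all point sets and all replication counts.

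(b) Suppose the objective is quadratic, its maximizer is uniformly placed, and the noise is Gaussian. Any plan with $n$ replications per point and mean gap at most $\ell$ then overestimates the value of its chosen point, on average, by asymptotically at least $d\sigma^2/(2n\ell)$; see Theorem 3.3.

(c) The trade-off (1) is forced. Every asymptotically optimal plan spends almost all of its budget on points with about $n^*$ replications; see Theorem 3.6.

Section 2 sets out the model and reviews earlier work. Section 3 states and proves the results, and Section 4 discusses their scope.

## 2. PROBLEM FORMULATION AND BACKGROUND

Let $\Lambda$ be compact. Let $\Theta$ be a compact convex set with nonempty interior, contained in the interior of $\Lambda$. Fix $\sigma>0$, $K\ge1$ and a negative definite matrix $H$, and write

$$Q(u)=-\tfrac12u^THu=\|Au\|^2$$

with $A$ invertible. A problem consists of the distributions of $X(\theta)$, depending measurably on $\theta\in\Lambda$. Let $\mathcal P$ be the class of problems that satisfy the following two conditions.

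**Assumption 1.** The objective has a maximizer $\theta^*\in\Theta$, and for $\theta\in\Lambda$ the gap $\Delta(\theta)=\alpha(\theta^*)-\alpha(\theta)$ satisfies

$$\Delta(\theta)\ge Q(\theta-\theta^*)/K,\qquad|\Delta(\theta)-Q(\theta-\theta^*)|\le K\|\theta-\theta^*\|^3.$$

**Assumption 2.** For $\theta\in\Lambda$ and real $t$,

$$|\operatorname{var}X(\theta)-\sigma^2|\le K\|\theta-\theta^*\|,\qquad Ee^{t(X(\theta)-\alpha(\theta))}\le e^{K\sigma^2t^2/2}.$$

Any $C^3$ objective whose unique maximizer lies in $\Theta$, with Hessian $H$ there, satisfies Assumption 1 when $K$ is large. In particular, there may be many local maxima.

A *plan* with budget $c$ is a list $(\theta_i,n_i,b_i)$, $1\le i\le m$, of points $\theta_i\in\Lambda$, integers $n_i\ge1$ with $\sum n_i\le c$, and real penalties $b_i$. It may be randomized and may depend on $\Theta,H,\sigma,K$ and $\ell$, but it is fixed before simulation begins. All replications are independent.

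Writing $\alpha_{n_i}(\theta_i)$ for the $i$th sample mean, the plan reports $\hat\theta=\theta_I$, where $I$ is the first index that maximizes $\alpha_{n_i}(\theta_i)-b_i$. The penalties allow, for example, selection by lower confidence bounds with known variance. Simple random search is the case of iid points with a positive continuous density, $n_i=n$ and $b_i=0$.

Let $c_{\rm opt}(\ell)$ be the least budget of a plan for which

$$\sup_{\mathcal P}E\Delta(\hat\theta)\le\ell,$$

and let $c_{\rm srs}(\ell)$ be the least such budget for simple random search. The volume ratio in (1) is

$$v(\ell)=\frac{\operatorname{vol}\{Q\le\ell\}}{\operatorname{vol}\Theta}=\frac{(2\pi\ell)^{d/2}}{\Gamma(d/2+1)\sqrt{|\det H|}\,\operatorname{vol}\Theta}.$$

Our lower bounds use a *test problem* in which $\theta^*$ is uniform on $\Theta$ and $X(\theta)$ is normal with mean $-Q(\theta-\theta^*)$ and variance $\sigma^2$. We call a plan *$\ell$-accurate* if its mean gap on the test problem is at most $\ell$. Every realization of the test problem belongs to $\mathcal P$, so a plan with worst-case mean gap at most $\ell$ is $\ell$-accurate.

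Without noise, choosing points for the test problem is the problem of vector quantization. Zador [1982] gave an upper bound from independent points and a lower bound from balls. A conjecture of Conway and Sloane [1985] would make the upper bound very nearly tight in high dimension; see Ordentlich [2025]. In a related direction, Hoehner and Kur [2026] prove that random antipodal partial coverings of the sphere are asymptotically optimal in a range of parameters, and Mulgund [2026] proves a sharp comparison for Gaussian maxima. Results of this kind control the best *observed* value. We need the *true* value at the point that looks best. The difference between the two is selection bias, which Smith and Winkler [2006] call the optimizer's curse.

Procedures outside our class can converge faster than simple random search. Examples are local polynomial fitting [Tsybakov 1990] and sequential allocation of replications [Carpentier and Valko 2015]. Zhou and Spall [2026] give convergence rates for another sequential form of noisy random search.

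We use three classical facts; see Gardner [2002] and Dembo et al. [1991]. First, by the Brunn–Minkowski inequality, the volume of $\{y\in\Omega:\psi(y)\le h\}$ is log-concave in $h$ when $\Omega$ and $\psi$ are convex. Second, let $U$ and $U'$ be independent random vectors in $\mathbb R^d$ with bounded densities and bounded supports, and let $\operatorname{Ent}$ denote differential entropy. The entropy power inequality states that

$$e^{2\operatorname{Ent}(U+U')/d}\ge e^{2\operatorname{Ent}(U)/d}+e^{2\operatorname{Ent}(U')/d}.\tag{2}$$

Third, if $U$ takes values in a bounded set $\Omega$ and $\psi$ is bounded there, Gibbs' inequality states that

$$\operatorname{Ent}(U)\le E\psi(U)+\log\int_\Omega e^{-\psi(y)}\,dy.\tag{3}$$

## 3. LIMIT THEOREMS FOR THE MINIMAL BUDGET

Put

$$\beta=d/2,\qquad\delta=d^{-1/4},\qquad\eta=\delta\log(d+1).$$

The letter $C$ denotes an absolute constant that may change from line to line, and $Z$ denotes a standard normal variable. The symbols $o(1)$ and $O(\cdot)$ refer to $\ell\to0$ with $d$ and the class $\mathcal P$ fixed. They are uniform over plans and over the configurations defined below.

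A rough calculation explains (1). Write a gap as $\ell(1+s/\beta)$. For large $d$, about $mv(\ell)e^s$ of $m$ uniform points have a smaller gap, so the best point has $Es\approx-\gamma-\log(mv(\ell))$. On this scale a sample mean has standard deviation $\tau=\beta\sigma/(\ell\sqrt n)$, and selecting by sample means increases $Es$ by about $\tau^2/2$. A mean gap of $\ell$ thus requires

$$m\approx\frac{e^{\tau^2/2-\gamma}}{v(\ell)},\qquad n=\frac{\beta^2\sigma^2}{\ell^2\tau^2}.$$

The product is smallest at $\tau^2=2$. Our first theorem confirms that this choice works.

**THEOREM 3.1.** *There are constants $\kappa_d\in(0,\infty)$, depending only on $d$ and satisfying $d(\kappa_d-1)\to0$ as $d\to\infty$, with the following property. Let $g$ be a positive continuous density on $\Lambda$ that equals a constant $g_0$ on $\Theta$. If $n\sim n^*$ and $mg_0\operatorname{vol}\Theta\sim m^*$ as $\ell\to0$, then simple random search satisfies*

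$$\limsup_{\ell\to0}\ \ell^{-1}\sup_{\mathcal P}E\Delta(\hat\theta)\le\kappa_d.$$

*Consequently, $\limsup_{\ell\to0}c_{\rm srs}(\ell)/(m^*n^*)\le\kappa_d^{\beta+2}$, and this bound tends to one as $d\to\infty$.*

PROOF. Take any sequence $\ell\to0$ and any accompanying sequence of problems in $\mathcal P$. In the coordinates $p=A(\theta-\theta^*)/\sqrt\ell$, put

$$\Delta_\ell(p)=\Delta(\theta)/\ell,\qquad Y(p)=(\alpha(\theta^*)-\alpha_n(\theta))/\ell.$$

Let $V=e^{1-\gamma}$ and $\epsilon=\sqrt2/\beta$, and let $\omega_d$ be the volume of the unit ball.

The intensity $\mu_\ell(p)$ of the $m$ sampled points converges pointwise to $V/\omega_d$. On the rescaled feasible set it is bounded above and away from zero. By Assumption 1, $\Delta_\ell(p)\to\|p\|^2$, and $\Delta_\ell(p)$ lies between fixed positive multiples of $\|p\|^2$. By Assumption 2 and Lyapunov's central limit theorem, $Y(p)-\Delta_\ell(p)\Rightarrow\epsilon Z$, with uniformly sub-Gaussian tails. Dominated convergence gives

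$$F_\ell(y):=\int P(Y(p)<y)\,\mu_\ell(p)\,dp\ \longrightarrow\ F(y):=VE(y-\epsilon Z)_+^\beta.$$

The convergence is locally uniform, since $F_\ell$ is monotone and $F$ is continuous.

A point can be selected only if no other point has a smaller $Y$. Hence

$$\ell^{-1}E\Delta(\hat\theta)\le\int\Delta_\ell(p)\,E\big[(1-F_\ell(Y(p))/m)^{m-1}\big]\,\mu_\ell(p)\,dp.\tag{4}$$

To dominate the integrand, note that for a small constant $r>0$ and every feasible $p$, the ball of radius $r\|p\|$ about the origin is feasible and has $\Delta_\ell\le\Delta_\ell(p)/4$ throughout. So for large $\|p\|$, $F_\ell(\Delta_\ell(p)/2)$ is at least a fixed multiple of $\|p\|^d$. Splitting on whether $Y(p)\ge\Delta_\ell(p)/2$, we bound the expectation in (4) by $e^{-r'\|p\|^d}+e^{-r'\|p\|^4}$ for some $r'>0$. The right side of (4) therefore converges to

$$\kappa_d:=V\beta\int_0^\infty u^\beta\,Ee^{-F(u+\epsilon Z)}\,du.$$

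With $u^{\beta-1}$ in place of $u^\beta$, this expression equals $\int e^{-F}dF=1$. Substituting $u=1+s/\beta$ gives

$$\beta(\kappa_d-1)=V\int_{-\beta}^\infty s\,(1+s/\beta)^{\beta-1}\,Ee^{-\tilde F(s+\sqrt2Z)}\,ds,\tag{5}$$

where $\tilde F(t)=F(1+t/\beta)\to Ve^{t+1}$ as $d\to\infty$.

Let $\beta\ge3$. For $s<0$ the integrand is at most $|s|e^{s/2}$ in absolute value. For $s>0$, put $B=(1+s/\beta)^\beta$, so that $(1+s/3)^3\le B\le e^s$. Jensen's inequality gives $\tilde F(s/2)\ge V\sqrt B$. The integrand is thus at most

$$sB\big(e^{-V\sqrt B}+e^{-s^2/16}\big)\le Cs(1+s/3)^{-3}+se^{s-s^2/16}.$$

By dominated convergence, (5) tends to

$$V\int se^s\,E\exp\big(-Ve^{s+\sqrt2Z+1}\big)\,ds=E\Big[e^{-\sqrt2Z-1}\big(-\gamma-\sqrt2Z-1-\log V\big)\Big],$$

where we used $\int te^{t-e^t}dt=-\gamma$. The last expectation equals $1-\gamma-\log V=0$.

For the final assertion, apply the first with $\ell/\kappa$ in place of $\ell$, where $\kappa>\kappa_d$. This multiplies $m^*n^*$ by $\kappa^{\beta+2}$. Then let $\kappa\downarrow\kappa_d$ and $g_0\operatorname{vol}\Theta\uparrow1$. □

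We turn to arbitrary plans. Put $\Omega=A\Theta/\sqrt\ell$, so that $\omega_d/\operatorname{vol}\Omega=v(\ell)$, and let $x$ be uniform on $\Omega$.

A *configuration* is a random list of points and weights $(p_i,w_i)\in\mathbb R^d\times\mathbb R$, independent of $x$. We assume that its length and its points are bounded, although the bounds will not enter our estimates. Put

$$M(y)=\min_i\big(\|y-p_i\|^2+w_i\big),$$

and let $I$ be the index attaining $M(x)$. On the test problem, a plan selects exactly this index when

$$x=\frac{A\theta^*}{\sqrt\ell},\qquad p_i=\frac{A\theta_i}{\sqrt\ell},\qquad w_i=\frac{b_i}{\ell}+\epsilon_iZ_i,\qquad\epsilon_i=\frac{\sigma}{\ell\sqrt{n_i}}.\tag{6}$$

Here the $Z_i$ are independent standard normals, and $\alpha_{n_i}(\theta_i)-\alpha(\theta_i)=-\ell\epsilon_iZ_i$. The plan is $\ell$-accurate precisely when $E\|x-p_I\|^2\le1$.

Suppose that the pairs $(p_i,w_i)$ are a.s. distinct, as they are in (6). The function

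$$\psi_i(y)=\|y-p_i\|^2+w_i-M(y)$$

is nonnegative, and it is convex because it is a maximum of affine functions. The convex *cells* $\Omega_i=\{y\in\Omega:\psi_i(y)=0\}$ partition $\Omega$ up to null sets. For $h\ge0$, let

$$\pi_i(h)=\frac{\operatorname{vol}\{y\in\Omega:\psi_i(y)\le h\}}{\operatorname{vol}\Omega}.$$

This is the probability that $i$ would win if $w_i$ were lowered by $h$. For a cell of positive volume, put $T_i=\pi_i'(0+)/\pi_i(0)$, which measures the frequency of near ties. By log-concavity,

$$\pi_i(h)\le\pi_i(0)e^{T_ih}.\tag{7}$$

Near ties produce selection bias. Suppose that $w_i=w_i^0+\epsilon_iZ_i$, where the list $(p_i,w_i^0,\epsilon_i)$ is measurable with respect to a $\sigma$-field $\mathcal F$ independent of the $Z_i$. With everything else fixed, $\pi_i(0)$ is a bounded nonincreasing function $\phi$ of $Z_i$. Where it is positive, its derivative is $-\epsilon_i\pi_i(0)T_i$ almost everywhere. Gaussian integration by parts gives $-E[Z\phi(Z)]\ge-E\phi'(Z)$, since jumps of $\phi$ only increase the left side. Therefore

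$$-E[Z_i;\,I=i\mid\mathcal F]\ \ge\ \epsilon_i\,E[T_i;\,I=i\mid\mathcal F].\tag{8}$$

The next lemma is the core of the argument. It shows that no accurate configuration can make $T_I$ much smaller than $\beta$. This is a property of the whole partition: a single nearly spherical cell of radius one, surrounded by competitors at distance two, has $T_i\approx\beta/2$.

The use of (2) to control the growth of a set goes back to Costa and Cover [1984]. The gain from treating all cells together is reminiscent of the multi-bubble theorem of Milman and Neeman [2022], which we do not use.

**LEMMA 3.2.** *Suppose that the pairs $(p_i,w_i)$ are a.s. distinct and $E\|x-p_I\|^2\le1$. Then there is an event $G$ with $P(G^c)=O(\ell^{1/3})$ such that*

$$E\big[(\beta/T_I)^{1/4};\,G\big]\le1+C\delta+o(1).\tag{9}$$

PROOF. For a cell of positive volume, let $L_i$ be the average of $\|y-p_i\|^2$ over $\Omega_i$, and put $k_i=\lceil\delta^{3/2}L_i\rceil$. Then

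$$EL_I\le1,\qquad E(k_I-1)\le\delta^{3/2}.$$

For $k\ge1$, put $a_k=400\delta k$. Let $\xi_k$ be independent of everything else and uniform on the centered ball for which $E\|\xi_k\|^2=a_k$. The radius of this ball is at most $\sqrt{3a_k}$.

Call a cell *good* if $L_i\le\ell^{-1/3}$ and its $\sqrt{3a_{k_i}}$-neighborhood lies in $\Omega$. Let $G$ be the event that $\Omega_I$ is good.

*Step 1: bad cells are rare.* Let $y$ be a point of $\Omega_i$ farthest from $p_i$, at distance $r$. The set $y+(\Omega_i-y)/4$ lies in $\Omega_i$, has a fraction $4^{-d}$ of its volume, and is at distance at least $r/2$ from $p_i$. Hence $r\le2^{d+1}\sqrt{L_i}$.

It follows that a bad cell with $L_i\le\ell^{-1/3}$ lies within distance $O(\ell^{-1/6})$ of the boundary of $\Omega$. Since $\Omega$ is a fixed convex body dilated by $\ell^{-1/2}$, this layer has probability $O(\ell^{1/3})$. Markov's inequality gives $P(L_I>\ell^{-1/3})\le\ell^{1/3}$. Thus $P(G^c)=O(\ell^{1/3})$.

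*Step 2: an inequality for one good cell.* Condition on the configuration and on $I=i$, where $\Omega_i$ is good, and write $k=k_i$. Then $x$ is uniform on $\Omega_i$ and $x+\xi_k\in\Omega$.

Among sets with a given mean squared distance from a point, the ball about that point has the largest volume. So (2) yields

$$\operatorname{Ent}(x+\xi_k)-\log\operatorname{vol}\Omega_i\ \ge\ u:=\beta\log(1+a_k/L_i).\tag{10}$$

Let $h_i$ be the conditional mean of $\psi_i(x+\xi_k)$. It is positive, because (10) prevents $x+\xi_k$ from being confined to $\Omega_i$. We may assume $T_i<\infty$. For $\lambda>T_i$, (7) gives

$$\int_\Omega e^{-\lambda\psi_i}=\operatorname{vol}\Omega\int_0^\infty\lambda e^{-\lambda h}\pi_i(h)\,dh\le\frac{\lambda}{\lambda-T_i}\operatorname{vol}\Omega_i.$$

Apply (3) to $\lambda\psi_i$ with $\lambda=T_i+1/h_i$. Together with (10), this gives

$$u\le T_ih_i+1+\log(1+T_ih_i),$$

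and hence $T_ih_i\ge u-1-\log(1+u)$.

Since $a_k/L_i\ge400\delta^{5/2}$, concavity of the logarithm shows that

$$u\ge\beta\delta^{5/2}\log401\ge2.9\,d^{3/8}.$$

The ratio $(1+\log(1+u))/u$ is decreasing in $u$, so it is at most $\min(0.82,C\delta)$. Thus $T_ih_i\ge u/(1+C\delta)$. Using $u\ge\beta a_k/(L_i+a_k)$, we conclude that

$$\frac\beta{T_i}\le(1+C\delta)\,(L_i+a_{k_i})\,\frac{h_i}{a_{k_i}}.\tag{11}$$

*Step 3: averaging over cells.* For each $k$,

$$\psi_I(x+\xi_k)=M(x)-M(x+\xi_k)+2\xi_k^T(x-p_I)+\|\xi_k\|^2.$$

Given the configuration, the law of $(x,x+\xi_k)$ restricted to $\Omega\times\Omega$ is symmetric. So the two terms in $M$ cancel when we integrate over the event $\{x+\xi_k\in\Omega\}$. The cross term has mean zero, so its integral over this event is minus its integral over the complement. By Cauchy–Schwarz,

$$E[\psi_I(x+\xi_k);\,x+\xi_k\in\Omega]\le a_k+2\sqrt{3a_k\,P(x+\xi_k\notin\Omega)}.\tag{12}$$

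The probability on the right does not depend on the configuration, and it tends to zero for each $k$.

Put $q_1=1$ and $q_k=\delta/(k-1)^2$ for $k\ge2$. Since $\psi_I\ge0$, (12) and dominated convergence give

$$E\Big[\frac{q_{k_I}h_I}{a_{k_I}};\,G\Big]\le\sum_{k\ge1}\frac{q_k}{a_k}E[\psi_I(x+\xi_k);\,x+\xi_k\in\Omega]\le1+2\delta+o(1).$$

We also have

$$E(L_I+a_{k_I})\le1+800\delta,\qquad Eq_{k_I}^{-1/2}\le1+\delta^{-1/2}E(k_I-1)\le1+\delta.$$

Apart from the factor $1+C\delta$, the right side of (11) is the product of $L_i+a_{k_i}$, $q_{k_i}h_i/a_{k_i}$ and $1/q_{k_i}$. Taking fourth roots and applying Hölder's inequality with exponents $4,4,2$ proves (9). □

Jensen's inequality on $G$ turns (9) into a bound on $ET_I$. We may also divide lengths by $\sqrt L$ and weights by $L$, which multiplies $T_I$ by $L$. Thus, for any $L\ge1$ depending only on $d$,

$$E\|x-p_I\|^2\le L\quad\text{implies}\quad ET_I\ge\frac\beta L\,e^{-C\delta}-o(1).\tag{13}$$

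**THEOREM 3.3.** *On the test problem, every $\ell$-accurate plan with a fixed number $n$ of replications at each point satisfies*

$$E\big[\alpha_n(\hat\theta)-\alpha(\hat\theta)\big]\ge\big(e^{-Cd^{-1/4}}-o(1)\big)\frac{d\sigma^2}{2n\ell}.$$

PROOF. With $\epsilon=\sigma/(\ell\sqrt n)$, the left side equals $-\ell\epsilon EZ_I$. By (8), this is at least $\ell\epsilon^2ET_I$. Now apply (13) with $L=1$. □

The bound involves neither the number of points nor their placement. To convert it into a bound on the budget, we must show that a large bias can arise only from many competing points. Russo and Zou [2016] express this principle through mutual information. We need a form of it with the sharp constant, and the next lemma supplies one.

The proof adds independent noise to the weights until the smallest scores behave like the points of a mixed Poisson process, an effect familiar from competing particle systems [Ruzmaikina and Aizenman 2005]. Inequality (13) controls how the minimum moves along the way.

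**LEMMA 3.4.** *For any configuration with $V:=v(\ell)\,E\sum_ie^{-\beta w_i}<\infty$,*

$$\beta\big(1-EM(x)\big)\le\log V+\gamma+C\eta+o(1).$$

PROOF. Adding a constant to all weights changes both sides equally, so we may take $V=1$. Let $Z_i'$ be new independent standard normals, and put

$$s_i=\beta\big(\|x-p_i\|^2+w_i-1\big),\qquad W_\tau=\min_i(s_i+\tau Z_i'),\qquad f(\tau)=EW_\tau.$$

We must show that $f(0)\ge-\gamma-C\eta-o(1)$. We may assume $f(0)\le0$. Evaluating the minimum at the index that is optimal for $\tau=0$ then shows that $f(\tau)\le0$ for all $\tau$.

For any fixed $p$ and real $y$,

$$P(\|x-p\|^2\le y)\le v(\ell)\,y_+^\beta,\qquad y_+^\beta\le e^{\beta(y-1)}.$$

Consequently, for $0<\rho\le1$, $\tau\ge0$ and real $s$,

$$E\,\#\big\{i:\beta(\rho\|x-p_i\|^2+w_i-1)+\tau Z_i'\le s\big\}\le\rho^{-\beta}e^{s+\tau^2/2}.\tag{14}$$

The minimum of the quantities counted in (14) therefore has mean at least $\beta\log\rho-\tau^2/2-1$. In particular, $f$ is finite.

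Put $D=d+1$ and $\tau_0=4\sqrt{\log D}$. For $0<\tau\le\tau_0$, let $I(\tau)$ attain $W_\tau$, and put $L(\tau)=E\|x-p_{I(\tau)}\|^2$. The preceding bound gives

$$0\ge f(\tau)\ge\beta(1-\rho)L(\tau)+\beta\log\rho-\tau^2/2-1.$$

If $L(\tau)>1$, we take $\rho=1/L(\tau)$ and obtain

$$\big(\sqrt{L(\tau)}-1\big)^2\le L(\tau)-1-\log L(\tau)\le(1+\tau_0^2/2)/\beta.$$

Hence $L(\tau)\le1+C\delta$ in all cases.

Now apply (8) and (13) to the weights $w_i+\tau Z_i'/\beta$. They give $-EZ'_{I(\tau)}\ge\tau(1-C\delta-o(1))$, uniformly in $\tau$. The path $\tau\mapsto W_\tau$ is piecewise linear with slope $Z'_{I(\tau)}$, so integration yields

$$f(0)\ge f(\tau_0)+\tau_0^2/2-C\eta-o(1).\tag{15}$$

It remains to bound the mean of $W=W_{\tau_0}+\tau_0^2/2$. Given $x$ and the configuration, the event $\{W>s\}$ has probability $\prod_i(1-r_i)$, where

$$r_i=\Phi\big((s-\tau_0^2/2-s_i)/\tau_0\big)$$

and $\Phi$ is the standard normal distribution function. By (14),

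$$P(W\le s)\le E\sum_ir_i\le e^s.$$

Also by (14), the event $B=\{\min_is_i>-\log D\}$ has probability at least $1-1/D$. On $B$, for $s\le\log D$, we have $r_i\le\Phi(-\frac32\sqrt{\log D})\le1/D$, and therefore $1-r_i\ge\exp(-r_i/(1-1/D))$. Jensen's inequality conditional on $B$ gives

$$P(W>s)\ge\exp\big(-(1-1/D)^{-2}e^s\big)-1/D,\qquad s\le\log D.\tag{16}$$

The exponential in (16) is the survival function of a variable with mean $-\gamma+2\log(1-1/D)$. Compare the two means by integrating the difference of the survival functions. The range $|s|\le\log D$ costs at most $2(\log D)/D$. The range $s>\log D$ costs at most $\int_{\log D}^\infty e^{-e^s}ds\le1/D$. The range $s<-\log D$ costs at most $1/D$, because $P(W\le s)\le e^s$.

Thus $EW\ge-\gamma-C(\log D)/D$, and (15) completes the proof. □

We can now prove the main result.

**THEOREM 3.5.** *There is an absolute constant $C$ such that, for every $d\ge1$ and every class $\mathcal P$ as in Section 2,*

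$$e^{-Cd^{-1/4}\log(d+1)}\le\liminf_{\ell\to0}\frac{c_{\rm opt}(\ell)}{m^*n^*}\le\limsup_{\ell\to0}\frac{c_{\rm srs}(\ell)}{m^*n^*}\le\kappa_d^{d/2+2}.$$

*The two outer bounds depend only on $d$, and both tend to one as $d\to\infty$. The lower bound holds for the budget of every $\ell$-accurate plan.*

PROOF. In view of Theorem 3.1, only the lower bound remains. Take an $\ell$-accurate plan with budget $c$ and represent it by (6). Let $\mathcal F$ be generated by the plan, let $I$ be the selected index, and put

$$z_i=-E[Z_i\mid I=i,\mathcal F],\qquad t_i=z_i^2/2,\qquad S_i=\big(n_ie^{t_i-1}/n^*\big)^{1/2}.$$

Note that $Ez_I^2\le EZ_I^2<\infty$ and $E[z_IZ_I]=-Ez_I^2$.

Let $n_i'\in[n_i/2,n_i]$ be $\mathcal F$-measurable. Keep the points $p_i$, and give them the auxiliary weights

$$w_i'=\beta^{-1}\big(z_iZ_i+t_i-\log n_i'\big).$$

These are independent of $x$, and $E[e^{-\beta w_i'}\mid\mathcal F]=n_i'$. The minimum $M'(x)$ for these weights is at most $\|x-p_I\|^2+w_I'$. Hence

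$$\beta\big(1-EM'(x)\big)\ge E[t_I+\log n_I'].$$

Applying Lemma 3.4 and using $\log m^*=1-\gamma-\log v(\ell)$, we obtain

$$2E\log S_I+E\log\frac{n_I'}{n_I}\le\log\frac{E\sum_in_i'}{m^*n^*}+C\eta+o(1).\tag{17}$$

We next bound $S_I$ from below. Put

$$R_i=\max\big\{(n_it_i/n^*)^{1/2},\ (en^*)^{-1/2}\big\}.$$

Since $e^{t-1}\ge t$ and $n_i\ge1$, we have $S_i\ge R_i$. Moreover $\beta^2\epsilon_i^2=2n^*/n_i$, so (8) shows that $z_i\ge0$ and

$$(n_it_i/n^*)^{1/2}=\frac{z_i}{\beta\epsilon_i}\ge E[T_i/\beta\mid I=i,\mathcal F].$$

A maximum is at least any convex combination of its arguments. By conditional Jensen's inequality, with $G$ the event of Lemma 3.2 for the configuration (6),

$$\begin{aligned}ER_I^{-1/4}&\le E\Big[\big((1-\tfrac\delta2)\,T_I/\beta+\tfrac\delta2(en^*)^{-1/2}\big)^{-1/4}\Big]\\&\le(1-\tfrac\delta2)^{-1/4}E\big[(\beta/T_I)^{1/4};G\big]+(\tfrac\delta2)^{-1/4}(en^*)^{1/8}P(G^c).\end{aligned}$$

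The last term is $O(\ell^{-1/4}\ell^{1/3})=o(1)$. Lemma 3.2 therefore gives

$$ER_I^{-1/4}\le1+C\delta+o(1).\tag{18}$$

Another application of Jensen's inequality yields

$$E\log S_I\ge E\log R_I\ge-C\delta-o(1).\tag{19}$$

Take $n_i'=n_i$ in (17). Together with (19), this gives $\log(c/(m^*n^*))\ge-C\eta-o(1)$, as required. □

Written out, the minimal budget in the iterated limit is

$$m^*n^*=\frac{e^{1-\gamma}}8\cdot\frac{d^2\sigma^2\,\Gamma(d/2+1)\sqrt{|\det H|}\,\operatorname{vol}\Theta}{(2\pi)^{d/2}\,\ell^{(d+4)/2}}.$$

Theorem 3.5 also has a consequence in each fixed dimension. No plan improves the order $c^{-2/(d+4)}$ of the worst-case mean gap. Moreover, as $\ell\to0$, the factor in budget that a plan can save over simple random search is bounded by one constant for all $d$.

The same inequalities identify the replication counts of every efficient plan.

**THEOREM 3.6.** *For each $\varepsilon>0$ there are $\varepsilon'>0$ and $d_0$ with the following property. If $d\ge d_0$ and $\ell$ is sufficiently small (depending on $\varepsilon$, $d$ and $\mathcal P$), then every $\ell$-accurate plan with budget at most $(1+\varepsilon')m^*n^*$ satisfies*

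$$E\sum_in_i\,\mathbf 1\{|n_i/n^*-1|>\varepsilon\}\le\varepsilon\,m^*n^*.$$

PROOF. Otherwise there is a sequence of counterexamples with $d\to\infty$ and $\limsup c/(m^*n^*)\le1$. We may choose $\ell$ so small along this sequence that $1/n^*$ and the $o(1)$ terms in (17)–(19) tend to zero.

By (17) with $n_i'=n_i$ and by (19), both $E\log S_I$ and $E\log R_I$ tend to zero. Since $S_I\ge R_I$, it follows that $S_I/R_I\to1$ in probability. By (18),

$$E\big[R_I^{-1/4}-1+\tfrac14\log R_I\big]\to0.$$

The expression in brackets is nonnegative, and it is bounded away from zero outside any neighborhood of $R_I=1$. So $R_I\to1$ in probability.

Because $n^*\to\infty$, with probability tending to one we have

$$R_I^2=n_It_I/n^*,\qquad(S_I/R_I)^2=e^{t_I-1}/t_I.$$

The second identity forces $t_I\to1$ in probability, and the first then gives $n_I/n^*\to1$ in probability.

Let $J=\{i:|n_i/n^*-1|>\varepsilon\}$, so that $P(I\in J)\to0$. Apply (17) with $n_i'=n_i/2$ for $i\in J$ and $n_i'=n_i$ otherwise. Its left side tends to zero, so

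$$\liminf\ \frac{c-\frac12E\sum_{i\in J}n_i}{m^*n^*}\ge1.$$

Hence $E\sum_{i\in J}n_i/(m^*n^*)\to0$, a contradiction. □

## 4. CONCLUSION

Among nonadaptive plans that select by penalized sample means, simple random search has asymptotically the least possible budget as $\ell\to0$ and then $d\to\infty$. This holds even against a competitor who knows the Hessian and tailors the points and replication counts to it. The optimal tuning is easy to describe. One draws enough points that about $e^{1-\gamma}\approx1.53$ of them are expected to be $\ell$-optimal, and simulates each until its standard error is $\sqrt8\,\ell/d$. The replication count does not involve the Hessian.

The error term in our lower bound decays slowly and its constant is not explicit, so the results leave room for useful gains from careful designs in moderate dimension. They also do not cover response surface fitting, common random numbers, or sequential sampling. Natural next questions are the exact minimal budget in a fixed dimension, and the analogue of Theorem 3.5 when the criterion is the probability of selecting an $\ell$-optimal point.
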